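\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the Dynamical Universality of Monotone Backoff\\ in the Mean Field Model of 802.11}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean field limit of the 802.11 backoff process is an ordinary differential equation (ODE) whose equilibria are the solutions of Bianchi's fixed point equation. If all nodes use the same attempt rates, and these do not increase with the backoff stage, the equilibrium is unique. We ask what else such an ODE can do, and show that it can imitate any flow when the retry limit and the rates may be chosen freely. For every Lipschitz vector field pointing into a ball, and every accuracy, we construct strictly decreasing rates whose ODE has a forward invariant set with nonempty interior. On this set, after a change of time, a continuous statistic of the stage distribution traces a pseudo-orbit of the given field forever. Hence a monotone single-class ODE can have any number of disjoint forward invariant regions, or a return map of positive topological entropy. We also give monotone rates for which the equilibrium is locally stable, yet the long-run throughput of the ODE from a cold start exceeds Bianchi's value by any prescribed factor. All constructions use a large finite retry limit and a collision probability close to one. The results concern the ODE and do not identify the stationary law of the finite network.
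\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} LANs are usually evaluated through a single number, the collision probability given by Bianchi's fixed point equation (FPE) \cite{Bianchi,Kumar}. Behind the FPE stands the decoupling assumption, that nodes back off independently under a collision probability which does not vary in time. Mean field theory \cite{BLB,BMP,Sharma} explains when this is legitimate. As the population grows, the distribution of the nodes over the backoff stages follows an ODE, and the FPE describes its equilibria. If one equilibrium attracts every trajectory, the assumption is asymptotically correct in the stationary regime.

Let $q_0,\dots,q_K$ be the scaled attempt rates of the stages. We call this sequence the \emph{schedule}. Global stability was proved by Bordenave \emph{et al.}\ \cite{BMP} for binary exponential backoff with $K=\infty$ and $q_0<\ln 2$, and by Sharma \emph{et al.}\ \cite{Sharma} for two stages. Cho, Le Boudec and Jiang \cite{CLJ}, whose model we use, proved it for every finite $K$ when all $q_k\le 1$. They also found numerically a bistable network, and a two-class network with a limit cycle. Both examples contain stages at which a collision makes a node \emph{more} aggressive, so both violate the defining property of a backoff rule:
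\begin{equation}
q_0\ge q_1\ge\dots\ge q_K. \tag{MONO}\label{mono}
\end{equation}
Under \eqref{mono} the FPE has exactly one solution \cite[Theorem 5.1]{Kumar}, \cite[Lemma 1]{CLJ}. Whether \eqref{mono} implies global stability is left open in \cite[Remark 1]{CLJ}. Monotone rules can defeat Bianchi's formula at finite population or with unscaled attempt probabilities \cite{Ramaiyan,BK,Combes}, but these failures are of another kind. In the examples of \cite{BK}, for instance, the computed ODE trajectories converge.

A single-class monotone network looks severely constrained. Its nodes are identical, they interact through one scalar, the static feedback is negative, and there is one equilibrium. Even if convergence fails, one would expect nothing worse than a simple oscillation. This leads to the question of the present paper.

\smallskip
\noindent{\slshape ``Which long-run behaviors can the mean field ODE of one class of nodes with a monotone schedule have?''}
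\smallskip

We find that, up to an arbitrarily small error, it can reproduce any flow that points into a ball, in any dimension (Theorem~\ref{th:univ}). The imitation holds on a set of initial conditions with nonempty interior and never wears off. It therefore has exact consequences: arbitrarily many coexisting regimes, and chaos (Corollaries~\ref{cor:multi} and~\ref{cor:chaos}). In particular, \eqref{mono} does not imply global stability. These motions have small amplitude, so we add a construction of large amplitude, in which a unique and locally stable equilibrium underestimates the throughput by any prescribed factor (Theorem~\ref{th:error}). Our schedules are long and nearly flat, with $q_k\approx\frac32\ln K$. They are far from those of the standard, and their purpose is to show how little follows from monotonicity and uniqueness.

The mechanism is the retry limit. When successes are rare, a node runs many times through the cycle of stages, and its stage acts as a clock that remembers the phase of its last success. We show that these phases obey the logit dynamics \cite{FL,LR} of a game on the circle, whose payoff kernel is the shape of the schedule. Monotone kernels turn out to be rich enough to produce an open family of competitive Lotka--Volterra systems as amplitude equations, and this family is rich enough to produce any flow.

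Results of this type go back to Smale's theorem on competing species \cite{Smale}. We borrow the strategy of prescribing a Taylor jet at a degenerate equilibrium from the work of Pol\'a\v{c}ik on parabolic equations \cite{Polacik}. That Lotka--Volterra and replicator equations approximate general dynamics is known from Kozlov and Vakulenko \cite{KV} and Andrade \emph{et al.}\ \cite{AFP}. The embedding in \cite{AFP} is along an invariant submanifold. Each of our reductions adds an error, so we need a trapping region of full dimension, and we prove such a version directly.

Section~\ref{sec:model} recalls the model and states its limit for long schedules. Section~\ref{sec:univ} proves universality. Section~\ref{sec:ex} gives three counterexamples, and Section~\ref{sec:concl} closes with open problems.

\section{The Mean Field Model Revisited}\label{sec:model}

\subsection{The ODE and Bianchi's Formula}

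A single cell contains $N$ saturated nodes. Put $n=K+1$ and read stage indices modulo $n$. A node in stage $k$ attempts with probability $q_k/N$ in each slot. It moves to stage $0$ after a success and to stage $k+1$ after a collision. As $N\to\infty$, with time counted in units of $N$ slots, the fractions of nodes in the stages converge on bounded intervals to the solution of \cite{BLB,BMP,CLJ}
\begin{equation}\label{ode}
\frac{d\phi_k}{dt}=\gamma q_{k-1}\phi_{k-1}-q_k\phi_k+\bar q(1-\gamma)1_{\{k=0\}},\qquad
\bar q=\sum_kq_k\phi_k,\quad \gamma=1-e^{-\bar q}.
\end{equation}
The state space is the probability simplex. An equilibrium has $\phi_k\propto\gamma^k/q_k$, which gives the FPE $\bar q=\sum_k\gamma^k\big/\sum_k(\gamma^k/q_k)$.

A slot carries a success with probability $\bar qe^{-\bar q}$, which we call the \emph{throughput}. The number of successes per node,
\[
\tau(t)=\int_0^t\bar qe^{-\bar q}\,ds,
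\]
will be our clock. We write $t(\tau)$ for its inverse and $\Phi_\tau$ for the semiflow of \eqref{ode} in this clock. This smooth change of time leaves the trajectories unchanged.

\subsection{Long Schedules}

A \emph{profile} is a nondecreasing Lipschitz function $h$ on $[0,1)$. We regard it as a function on $\T=\R/\mathbb Z$ with a jump at $0$. For large $n$ it defines the schedule
\begin{equation}\label{sched}
q_k=X-h(k/n),\qquad X=\tfrac32\ln n,\qquad 0\le k\le K.
\end{equation}
This satisfies \eqref{mono}, strictly if $h$ is strictly increasing, and $q_K/q_0\to1$ as $n\to\infty$.

A node now makes on the order of $n^{3/2}$ attempts between successes. This is much more than $n$, while the fluctuation $n^{3/4}$ of the count is much less. So the node circles the stages many times at an almost deterministic pace. To remove this rotation, define
\[
\Omega=\Big(\sum_{j=0}^K\frac1{q_j}\Big)^{-1},\qquad
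\vartheta_k=\Omega\sum_{j<k}\frac1{q_j},\qquad
\rho[\phi]=\sum_k\phi_k\delta_{-\vartheta_k}.
\]
Along a solution of \eqref{ode}, let $\rho_n(\tau)$ be $\rho[\phi(t)]$ rotated by $\Omega t$, where $t=t(\tau)$. It belongs to the space $\cP$ of probability measures on $\T$, which is compact and metrizable in the weak topology. The functionals that we apply to $\rho_n$ in the following sections are rotation invariant, so they depend only on the current state $\phi$.

For $\rho\in\cP$ put
\[
f(\theta)=(h*\rho)(\theta)=\int h(\theta-\theta')\,\rho(d\theta'),\qquad
W=\ln\int_\T e^{f},\qquad \sigma=e^{f-W}.
\]
We identify the density $\sigma$ with its measure. The limit equation is the logit dynamics
\begin{equation}\label{logit}
\frac{d\rho}{d\tau}=\sigma-\rho .
\end{equation}
We have $|f|\le\sup|h|$. The Fourier coefficients satisfy $\hat f_m=\hat h_m\hat\rho_m$ with $\hat h\in\ell^2$. Hence $f$ and $\sigma$ are continuous maps from $\cP$ to $L^2(\T)$, and $W$ is continuous. It follows that a solution of \eqref{logit} is $C^1$ in total variation, and that $\dot f=h*\sigma-f$ holds in the supremum norm.

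\begin{lem}[Long Schedules Yield Logit Dynamics]\label{lem:avg}
Fix a profile. Let $n\to\infty$ along any sequence, and take for each $n$ any solution of \eqref{ode} with schedule \eqref{sched}. Along a subsequence, $\rho_n$ converges uniformly on bounded intervals to a solution $\rho$ of \eqref{logit}, and for every $\tau$,
\begin{equation}\label{realtime}
Xe^{-X}t(\tau)\to\int_0^\tau e^{-W(\rho(s))}ds .
\end{equation}
\end{lem}

\subsection{The Equilibrium Point}

\begin{lem}[Small Profiles Give Local Stability]\label{lem:eq}
Fix a profile. As $n\to\infty$, the unique equilibrium has attempt rate $\bar q^*=X-\int h+o(1)$. If $\int|h|<1/2$, the equilibrium is locally exponentially stable for all large $n$.
\end{lem}

Both lemmas are proved in the Appendix.

\section{Universality of Monotone Backoff}\label{sec:univ}

Throughout this section $B$ is the closed unit ball of $\R^d$, and $F:\R^d\to\R^d$ is a Lipschitz vector field with flow $\Psi_s$ such that
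\begin{equation}
u\cdot F(u)<0\quad\text{whenever }|u|=1. \tag{INW}\label{inw}
\end{equation}

\subsection{Two Reductions}

We need a form of invariance that survives small errors. A \emph{block} for a differential equation is a compact set $\cR=\{x\in\mathcal O:\Theta_1(x)\le0,\dots,\Theta_j(x)\le0\}$, where $\mathcal O$ is open, the $\Theta_i$ are continuous on $\mathcal O$ and $C^1$ along solutions, and $\dot\Theta_i<0$ at every point of $\cR$ with $\Theta_i=0$. A point of $\cR$ is \emph{strict} if all the inequalities are strict there. A solution that starts in a block is at a strict point at every positive time.

Between $F$ and \eqref{logit} we place the competitive Lotka--Volterra system
\begin{equation}\label{lv}
\dot x_a=x_a\big(1-(Cx)_a\big),\qquad a=0,\dots,J,\qquad 1<C_{ab}<2 .
\end{equation}

\begin{lem}[Lotka--Volterra Systems Imitate Any Flow]\label{lem:lv}
For every $\eta>0$ there exist a system \eqref{lv}, a block $\cR\subset(0,\infty)^{J+1}$ defined by smooth functions, a smooth $\R^d$-valued function $u$ defined near $\cR$, and $c_0>0$ such that
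\begin{equation}\label{track}
|u|\le1\quad\text{and}\quad|c_0^{-1}\dot u-F(u)|<\eta\qquad\text{on }\cR .
\end{equation}
Moreover, $u$ has a continuous right inverse from the open unit ball to the strict points of $\cR$.
\end{lem}

\begin{IEEEproof}
We choose three small parameters in the order $\delta$, $r$, $\kappa$. The constants in $O(\delta)$ depend only on $F$.

\emph{Step 1: Putting $F$ on a fast carrier.} Take a polynomial map $P$ with $|P-F|\le\delta$ on $B$. Regard $E=\C\times\C^d$ as a real vector space. For $v=(v_0,v')\in E$ let $\zeta=\bar v_0v'$, $u=\re\zeta$, and
\[
G(v)=\Big((1-|v_0|^2)v_0,\ v_0\big[P(\re\zeta)-i\im\zeta\big]\Big).
\]
This is a real polynomial map of some degree $p\ge3$, and $G(0)=0$. For any real $\omega$, the equation $\dot v=i\omega v+G(v)$ gives
\[
\frac{d}{dt}|v_0|^2=2|v_0|^2(1-|v_0|^2),\qquad
\dot\zeta=(1-|v_0|^2)\zeta+|v_0|^2\big[P(u)-i\im\zeta\big].
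\]
For small $\delta$, \eqref{inw} shows that
\[
\cR_0=\big\{\,\big||v_0|^2-1\big|\le\delta,\ |\re\zeta|\le1,\ |\im\zeta|\le1\big\}
\]
is a block, and $\dot u=F(u)+O(\delta)$ on it. Both facts remain true when a sufficiently small error is added to $\dot v$. The admissible error does not depend on $\omega$.

\emph{Step 2: Prescribing a jet.} The map $Z_r(v)=v-ir^pG(v/r)$ is polynomial in $(r,v)$. It fixes $0$, with derivative $I+O(r)$ there. For small $r$ it therefore has an inverse $H_r$ on a fixed neighborhood of $0$, with derivatives of each order bounded uniformly in $r$.

Choose a linear map $V:E\to\R^J$ such that the degree-$p$ Taylor polynomials of the components of $\ln(1+Vz)$ span all real polynomials of degree at most $p$ that vanish at $0$. Here the logarithm acts componentwise. Such a $V$ exists for two reasons. For a linear form $\ell$, the Taylor polynomials of $\ln(1+j\ell)$, $1\le j\le p$, span $\ell,\dots,\ell^p$ by the Vandermonde determinant. Also, the $j$th powers of linear forms span the homogeneous polynomials of degree $j$. Consequently there is a linear map $L:\R^J\to E$, bounded uniformly in $r$, with
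\begin{equation}\label{jet}
L\ln(1+Vz)=H_r(z)+O(|z|^{p+1}).
\end{equation}
In particular $LV=I+O(r)$.

For $y\in\R^J$ put $z=(LV)^{-1}Ly$ and $\xi=y-Vz$. Thus $\xi$ is the projection of $y$ on $\ker L$ along the range of $V$. Define a matrix $A$ and a differential equation by
\begin{equation}\label{lvy}
\frac d{dt}\ln(1+y)=Ay:=V(LV)^{-1}(iz)-r^{-p-1}\xi ,
\end{equation}
and let $v=r^{-1}L\ln(1+y)$. By the inverse function theorem, $(rv,\xi)\in E\times\ker L$ are coordinates on a fixed neighborhood of $y=0$, with bounds uniform in $r$. In these coordinates let
\[
\cR_1=\{v\in\cR_0,\ |\xi|\le r^{p+1}\}.
\]
On $\cR_1$ we have $y=O(r)$ and $Ay=O(1)$. Hence $\dot y=Ay+O(r)$, and $\dot\xi=-r^{-p-1}\xi+O(r)$. So $|\xi|$ is strictly decreasing where it equals $r^{p+1}$.

Next, \eqref{jet} gives $rv=H_r(z)+O(r^{p+1})$, that is, $z=Z_r(rv)+O(r^{p+1})$. Since $r\dot v=LAy=iz$, we obtain
\[
r^{1-p}\dot v=ir^{1-p}v+G(v)+O(r).
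\]
By Step 1, for small $r$ the set $\cR_1$ is a block for \eqref{lvy}, and on it $r^{1-p}\dot u=F(u)+O(\delta)$ and $\max_a|y_a|\le\delta$.

\emph{Step 3: Making the system competitive.} We use the projective change of variables of \cite{Hofbauer}. Put $1+y_a=x_a/x_0$ for $a\ge1$, and $S=\sum_{a=0}^Jx_a$. Since $x_0Ay$ is linear in $x$, the formulas
\[
(Cx)_0=\tfrac32S,\qquad (Cx)_a=\tfrac32S-\kappa x_0(Ay)_a\quad(a\ge1)
\]
define a matrix $C$. Its entries lie in $(1,2)$ for small $\kappa$. On $\cR=\{y\in\cR_1,\ |\frac32S-1|\le\delta\}$, system \eqref{lv} reads
\[
\frac d{dt}\ln(1+y)=\kappa x_0Ay,\qquad \dot S=S(1-\tfrac32S)+O(\kappa).
\]
The first equation is \eqref{lvy} multiplied by the positive factor $\kappa x_0$. Hence $\cR$ is a block for small $\kappa$. On it, $x_0=\frac{2}{3(J+1)}(1+O(\delta))$. So \eqref{track} holds with $c_0=2\kappa r^{p-1}/(3(J+1))$ if $\delta$ is small enough. The right inverse sends $u$ to the point with $v=(1,u)$, $\xi=0$ and $S=2/3$.
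\end{IEEEproof}

The second reduction is where monotonicity must be respected. An increasing profile contains a sawtooth that dominates its other features. The sawtooth only makes the Fourier modes of $f$ rotate. We excite a few modes, and control their competition by damping the modes at their sums and differences. The expansion used for this is the usual one for amplitude equations \cite{HI}.

\begin{lem}[Monotone Profiles Imitate Lotka--Volterra Systems]\label{lem:amp}
Let a system \eqref{lv}, a compact set $\cR\subset(0,\infty)^{J+1}$ and $\delta>0$ be given. There exist a strictly increasing profile, a number $\mu>0$, and continuous rotation invariant maps $x:\cP\to\R^{J+1}$ and $\Theta:\cP\to\R$, which are $C^1$ along \eqref{logit} and have the following properties.
\begin{enumerate}
\item[(i)] If $x(\rho)\in\cR$ and $\Theta(\rho)\le0$, then $|\dot x_a/(2\mu)-x_a(1-(Cx)_a)|\le\delta$ for all $a$.
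\item[(ii)] If $x(\rho)\in\cR$ and $\Theta(\rho)=0$, then $\dot\Theta<0$.
\item[(iii)] The map $x$ has a continuous right inverse from $\cR$ to measures with positive density and $\Theta<0$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
\emph{Step 1: The profile.} Let $e_m(\theta)=e^{2\pi im\theta}$ and
\[
m_a=5^a,\qquad \cM=\{\pm m_0,\dots,\pm m_J\},\qquad \cD=(\cM+\cM)\setminus\{0\}.
\]
If $\sum_aj_a5^a=0$ with integers $|j_a|\le4$, then all $j_a$ vanish. So a sum of at most four elements of $\cM$ is zero only if its terms cancel in pairs. In particular $\cD\cap\cM=\emptyset$, and each $m\in\cD$ equals $l+l'$ for a unique unordered pair $l,l'\in\cM$. Put $\nu_m=1/l+1/l'$. Then $\nu_m\ne1/m$, because $(l+l')^2>ll'$.

Take numbers $D_m=D_{-m}>0$ with $\sum_{m\in\cD}|m|D_m\le\frac12$, a large $M$, and $\mu\in(0,1]$. Define
\[
h(\theta)=M\Big[2\pi\big(\theta-\tfrac12\big)-\sum_{m\in\cD}D_me_m(\theta)\Big]+(1+\mu)\sum_{l\in\cM}e_l(\theta),\qquad 0\le\theta<1 .
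\]
The bracket has derivative at least $\pi$, so $h$ is strictly increasing for large $M$. We have $\hat h_0=0$, and the sawtooth $2\pi(\theta-\frac12)$ has Fourier coefficients $i/m$. The operator $\cL g=h*g-g$ multiplies $e_m$ by $\lambda_m=\hat h_m-1$, where
\begin{equation}\label{spec}
\lambda_l=\mu+iM/l\quad(l\in\cM),\qquad \re\lambda_m\le-1\quad(m\notin\cM).
\end{equation}
For $m\in\cD$ and $a\ne b$ define the following numbers, which do not depend on $\mu$:
\[
g_m=\frac{\hat h_m}{iM\nu_m-\lambda_m},\qquad
\Gamma_{ab}=g_{m_a+m_b}+g_{m_a-m_b},\qquad
\Gamma_{aa}=\tfrac12(g_{2m_a}-1).
\]
Note that $g_{-m}=\bar g_m$.

\emph{Step 2: Choice of the dampings.} As $M\to\infty$,
\[
g_m\to-1+\frac{i\nu_m}{D_m+i(\nu_m-1/m)},\qquad
\im g_m\to I_m:=\frac{\nu_mD_m}{D_m^2+(\nu_m-1/m)^2}.
\]
If $\nu_m>0$, any sufficiently small positive value of $I_m$ is attained by a correspondingly small $D_m>0$. The elements of $\cD$ with $\nu_m>0$ are $2m_a$ and $m_a\pm m_b$ with $a<b$. They contain exactly one member of each pair $\pm m$. So for small $\kappa>0$ we can choose the $D_m$, within the bound of Step 1, such that
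\[
I_{2m_a}=2\kappa m_a^3C_{aa},\qquad
I_{m_a\pm m_b}=\tfrac\kappa2m_am_b\,(m_bC_{ab}\pm m_aC_{ba})\quad(a<b).
\]
The right-hand sides are positive, because $m_b\ge5m_a$ and the entries of $C$ lie in $(1,2)$. Since $I_{-m}=-I_m$, we get $\im\Gamma_{ab}\to\kappa m_am_b^2C_{ab}$ for all $a$ and $b$. Also $\hat h_{m_a}/M\to i/m_a$. Therefore, uniformly in $\mu$,
\begin{equation}\label{Ctilde}
\tilde C_{ab}:=-\frac{\re(\hat h_{m_a}\Gamma_{ab})}{\kappa Mm_b^2}\to C_{ab}.
\end{equation}
Fix $M$ so large that replacing $C$ by $\tilde C$ changes \eqref{lv} by at most $\delta/2$ on $\cR$. Only $\mu$ remains to be chosen, and the constants below are independent of it.

\emph{Step 3: Expansion.} For $l\in\cM$ let $z_l=\hat f_l$. Split $f=f_1+f_2+f_3$, where
\[
f_1=\sum_{l\in\cM}z_le_l,\qquad
f_2=\frac12\sum_{l,l'\in\cM,\ l+l'\ne0}g_{l+l'}z_lz_{l'}e_{l+l'}.
\]
All three functions are real, and $f_3$ has no modes in $\cM$. Define
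\[
x_a=\kappa Mm_a^2|z_{m_a}|^2/\mu,\qquad \Theta=\|f_3\|_2^2-\mu^{5/2}.
\]
These are smooth rotation invariant functions of $f\in L^2$, so they have the stated regularity.

Suppose that $x\in\cR$ and $\Theta\le0$. In the supremum norm, $f_1=O(\mu^{1/2})$, $f_2=O(\mu)$ and $f_3=O(1)$. Thus, pointwise,
\[
e^f=e^{f_1+f_2}+f_3+O\big(\mu^{1/2}|f_3|+f_3^2\big).
\]
As $\|f_3\|_2\le\mu^{5/4}$, it follows that
\[
e^f=1+f+\tfrac12f_1^2+f_1f_2+\tfrac16f_1^3+O(\mu^{7/4})\qquad\text{in }L^1 .
\]
The functions $f$, $f_1f_2$ and $f_1^3$ have mean zero. So $\int e^f=1+\Sigma+O(\mu^{7/4})$, where $\Sigma=\sum_b|z_{m_b}|^2$. Convolution with $h$ annihilates constants and maps $L^1$ boundedly to $L^\infty$. Hence, in the supremum norm,
\begin{equation}\label{fdot}
\dot f=\cL f+\tfrac12h*f_1^2+h*\big(f_1f_2+\tfrac16f_1^3-\Sigma f_1\big)+O(\mu^{7/4}).
\end{equation}

Take the Fourier coefficient at $l=m_a$. The term $f_1^2$ contributes nothing. The only triples in $\cM$ with sum $l$ are $\{l,l',-l'\}$. So the coefficient of $f_1f_2$ is
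\[
z_l\Big(\tfrac12g_{2l}|z_l|^2+\sum_{b\ne a}\Gamma_{ab}|z_{m_b}|^2\Big),
\]
and that of $\frac16f_1^3$ is $z_l(\Sigma-\frac12|z_l|^2)$. This gives
\begin{equation}\label{zdot}
\dot z_l=\lambda_lz_l+\hat h_lz_l\sum_b\Gamma_{ab}|z_{m_b}|^2+O(\mu^{7/4}).
\end{equation}
By \eqref{spec} and \eqref{Ctilde}, $\dot x_a/(2\mu)=x_a(1-(\tilde Cx)_a)+O(\mu^{1/4})$. This proves (i) for small $\mu$.

Equation \eqref{zdot} also gives $\dot f_1=\cL f_1+O(\mu^{3/2})$, and $\dot z_l=(iM/l)z_l+O(\mu^{3/2})$ for all $l\in\cM$. The identity $iM\nu_mg_m=\lambda_mg_m+\hat h_m$ then gives $\dot f_2=\cL f_2+\frac12h*f_1^2+O(\mu^2)$. Subtracting these from \eqref{fdot} leaves $\dot f_3=\cL f_3+O(\mu^{3/2})$. By \eqref{spec},
\[
\dot\Theta\le-2\|f_3\|_2^2+O(\mu^{3/2})\|f_3\|_2 .
\]
For small $\mu$ this is negative when $\|f_3\|_2=\mu^{5/4}$, which proves (ii).

For (iii), given $x\in\cR$, take the positive numbers $z_{m_a}=z_{-m_a}$ that produce it, and form $f_1$ and $f_2$. Let $\rho$ have density $1+\sum_{m\in\cM\cup\cD}\hat h_m^{-1}\widehat{(f_1+f_2)}_m\,e_m$. This is $1+O(\mu^{1/2})$, hence positive, and it gives $f_3=0$.
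\end{IEEEproof}

\subsection{Main Result}

\begin{theorem}[Universality]\label{th:univ}
Let $F$ be Lipschitz and satisfy \eqref{inw}. Let $0<\epsilon<1$ and $T>0$. There exist a finite $K$, a schedule
\[
q_0>q_1>\dots>q_K\ge(1-\epsilon)q_0>0,
\]
a constant $c>0$, a compact set $\cK$ that is forward invariant for \eqref{ode}, and continuous maps $U:\cK\to\R^d$ and $\iota:B\to\operatorname{int}\cK$ such that
\begin{align}
\big|U(\Phi_{s/c}\phi)-\Psi_s(U(\phi))\big|&\le\epsilon&&\text{for all }\phi\in\cK,\ 0\le s\le T,\label{sim}\\
|U(\iota(u))-u|&\le\epsilon&&\text{for all }u\in B.\label{onto}
\end{align}
\end{theorem}

\begin{IEEEproof}
By Gronwall's inequality there is $\eta>0$ such that every curve with $|\dot u-F(u)|<\eta$ stays within $\epsilon/2$ of $\Psi_s(u(0))$ for $0\le s\le T$. Apply Lemma~\ref{lem:lv} with this $\eta$. Since $\cR$ is compact, the block inequalities and \eqref{track} survive any perturbation of \eqref{lv} of some size $\delta>0$. Apply Lemma~\ref{lem:amp} with this $\delta$. Then
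\[
\tilde\cR=\{\rho\in\cP:x(\rho)\in\cR,\ \Theta(\rho)\le0\}
\]
is a rotation invariant block for \eqref{logit}. Extend $u$ continuously from a compact neighborhood of $\cR$ to $\R^{J+1}$, and put $\tilde u=u\circ x$ and $c=2\mu c_0$. On $\tilde\cR$ we have $|c^{-1}d\tilde u/d\tau-F(\tilde u)|<\eta$.

Now use the schedule \eqref{sched} for this profile. Define $U(\phi)=\tilde u(\rho[\phi])$ and the compact set $\cK_0=\{\phi:\rho[\phi]\in\tilde\cR\}$. We claim that, for all large $n$ and every $\phi\in\cK_0$,
\begin{enumerate}
\item[(a)] $\Phi_{T/c}\phi\in\cK_0$;
\item[(b)] inequality \eqref{sim} holds at $\Phi_\tau\phi$ for all $0\le\tau\le T/c$ and $0\le s\le T$.
\end{enumerate}
Otherwise there are counterexamples along a sequence $n\to\infty$. By Lemma~\ref{lem:avg}, a subsequence converges uniformly on $[0,2T/c]$ to a solution of \eqref{logit} that starts in $\tilde\cR$. This solution is at a strict point at time $T/c$, and strict points form an open set. It also satisfies the analogue of (b) with $\epsilon/2$ in place of $\epsilon$. So (a) and (b) hold far along the subsequence, a contradiction.

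By (a), $\cK=\bigcup_{0\le\tau\le T/c}\Phi_\tau\cK_0$ is compact and forward invariant. By (b), it satisfies \eqref{sim}.

Finally, for $u\in B$, apply the two right inverses to $(1-\epsilon/2)u$. This gives a strict point $\rho^u$ of $\tilde\cR$ that depends continuously on $u$. Put $\iota(u)_k=\rho^u\big((-\vartheta_{k+1},-\vartheta_k]\big)>0$. As $n\to\infty$, $\rho[\iota(u)]\to\rho^u$ uniformly in $u$. So for large $n$, $\iota(B)$ lies in the interior of $\cK_0$ and \eqref{onto} holds. The conditions on the schedule also hold for large $n$.
\end{IEEEproof}

\begin{remark}
Because $\cK$ is forward invariant, \eqref{sim} can be restarted at any instant. The output $U$ is thus an $\epsilon$-pseudo-orbit of $F$ for all time, and by \eqref{onto} it can be started near any point of $B$. It depends only on the finitely many numbers $|\sum_k\phi_ke^{2\pi i5^a\vartheta_k}|$, which measure how far the stages of the nodes are synchronized.
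\end{remark}

\section{Three Counterexamples}\label{sec:ex}

Each network in this section has one class and satisfies \eqref{mono}, so its FPE has exactly one solution.

\subsection{Example 1: Many Coexisting Regimes}

\begin{cor}[Multistability]\label{cor:multi}
For every $j\ge1$ there is a strictly decreasing schedule for which \eqref{ode} has $j$ pairwise disjoint compact forward invariant sets, each with nonempty interior.
\end{cor}

\begin{IEEEproof}
Take $j$ disjoint closed balls of radius $2r$ in the interior of $B$, with centers $u_i$. Choose $F$ satisfying \eqref{inw} and equal to $u_i-u$ on the $i$th ball. Apply Theorem~\ref{th:univ} with $T=1$ and $\epsilon=r/2$. The set $\{\phi\in\cK:|U(\phi)-u_i|\le r\}$ is a compact neighborhood of $\iota(u_i)$. It is mapped into itself by $\Phi_{1/c}$, since $r/e+\epsilon<r$. Its forward orbit is therefore compact, and $|U-u_i|<2r$ on that orbit. These $j$ orbits are the required sets.
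\end{IEEEproof}

\subsection{Example 2: Chaos}

\begin{cor}[Chaos]\label{cor:chaos}
There exist a strictly decreasing schedule, a compact set $\mathcal V$ with nonempty interior, and a continuous function $\tau_*:\mathcal V\to(0,\infty)$ such that $\Pi(\phi)=\Phi_{\tau_*(\phi)}\phi$ maps $\mathcal V$ into itself, and
\[
\chi\circ\Pi=2\chi\pmod 1
\]
for a continuous surjection $\chi:\mathcal V\to\T$. In particular, $\Pi$ has topological entropy at least $\ln2$.
\end{cor}

\begin{IEEEproof}
We let two registers update each other in turn, as in \cite{Branicky}. Put $Q(\xi)=\xi^2/\max(|\xi|^2,\frac14)$. For $(\omega,\xi,\xi')\in\C^3$ consider
\[
\dot\omega=(2\pi i+1-|\omega|^2)\omega,\qquad
\dot\xi'=10\pi(\im\omega)_+\,(Q(\xi)-\xi'),\qquad
\dot\xi=10\pi(-\im\omega)_+\,(\xi'-\xi).
\]
The polydisc of radius $2$ is forward invariant. Modify the field outside it so that it equals $-u$ for $|u|\ge4$. After scaling, Theorem~\ref{th:univ} applies on the ball of radius $4$.

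Let $Y=\{|\omega-1|\le\delta,\ ||\xi|-1|\le\frac14,\ |\xi'|\le2\}$. Run the flow from $Y$ for the time $s_*=1-\arg\omega/(2\pi)$. If initially $\omega=1$, the first half period multiplies $\xi'-Q(\xi)$ by $e^{-10}$ while $\xi$ is fixed. The second multiplies $\xi-\xi'$ by $e^{-10}$ while $\xi'$ is fixed. Both registers thus end within $10^{-3}$ of the initial value of $Q(\xi)=e^{2i\arg\xi}$. For small $\delta$, continuity gives the same with $10^{-2}$ on all of $Y$. Moreover, $\omega$ returns to the positive real axis with $|\omega-1|\le\delta/2$. So $Y$ is mapped into its interior.

Apply Theorem~\ref{th:univ} with $T=2$ and small $\epsilon$. Put $\mathcal V=\{\phi\in\cK:U(\phi)\in Y\}$ and $\tau_*=s_*(U)/c$. By \eqref{sim}, $\Pi(\mathcal V)\subset\mathcal V$. Also, the angle $a=\arg\xi(U)/(2\pi)\in\T$ satisfies $a\circ\Pi=2a+b$ for a continuous real function $b$ with $|b|\le\frac1{10}$. The classical correction \cite{KH}
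\[
\chi=a+\sum_{j\ge0}2^{-j-1}\,b\circ\Pi^j
\]
is continuous, homotopic to $a$, and satisfies $\chi\circ\Pi=2\chi$. By \eqref{onto}, the loop $\theta\mapsto\iota(1,e^{2\pi i\theta},0)$ lies in the interior of $\mathcal V$, and $a$ has degree one on it. Hence $\chi$ is onto. The entropy bound follows because the doubling map has entropy $\ln2$ and is a factor of $\Pi$.
\end{IEEEproof}

\subsection{Example 3: An Unbounded Error in Bianchi's Formula}

The preceding examples arise from weak synchronization. The next one has strong synchronization, and it is reached from the \emph{cold start} $\phi=(1,0,\dots,0)$.

\begin{theorem}[Unbounded Error]\label{th:error}
For every $\Lambda>1$ and $0<\epsilon<1$ there is a finite schedule satisfying \eqref{mono} and $q_K\ge(1-\epsilon)q_0$ with the following two properties. Its unique equilibrium is locally exponentially stable. Every solution of \eqref{ode} that begins sufficiently near the cold start satisfies
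\[
\liminf_{t\to\infty}\frac1t\int_0^t\bar qe^{-\bar q}\,ds\ \ge\ \Lambda\,\bar q^*e^{-\bar q^*}.
\]
\end{theorem}

The schedule is constant except for a linear decline over its last stages. For large $\beta$ let
\begin{equation}\label{ramp}
w=\beta^{-2},\qquad \psi(s)=(1-s/w)_+,\qquad h(\theta)=\beta\psi(1-\theta)\quad(0\le\theta<1).
\end{equation}
We measure how scattered the successes are by the continuous, rotation invariant functional
\[
\Delta(\rho)=(\sigma\otimes\sigma)\{(\theta,\theta'):\operatorname{dist}(\theta,\theta')>w/10\}.
\]
The following lemma is proved in the Appendix.

\begin{lem}[A Cluster Does Not Split]\label{lem:cluster}
Let $\beta$ be sufficiently large. Let a solution of \eqref{logit} with profile \eqref{ramp} satisfy $\Delta\le1/\beta$ on $[0,\tau_1)$. Suppose that $\tau_1\ge4$ or that $\rho(0)$ is a point mass. Then $W\ge0.4\beta$ and $\Delta\le1/(2\beta)$ at time $\tau_1$.
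\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:error}]
Fix a large $\beta$. By Lemma~\ref{lem:cluster} and continuity, a solution of \eqref{logit} that starts at a point mass has $\Delta\le1/(2\beta)$ at all times. Combine Lemmas~\ref{lem:avg} and~\ref{lem:cluster} by the subsequence argument used for Theorem~\ref{th:univ}. This gives three statements about \eqref{ode}, valid for all large $n$.
\begin{enumerate}
\item[(a)] From the cold start, $\Delta<1/\beta$ for $0\le\tau\le4$. By continuous dependence, the same holds from nearby states.
\item[(b)] Every solution with $\Delta\le1/\beta$ on $[0,4]$ has $\Delta<1/\beta$ at $\tau=4$.
\item[(c)] Every solution with $\Delta\le1/\beta$ on $[0,5]$ has $Xe^{-X}(t(5)-t(4))\le2e^{-0.4\beta}$.
\end{enumerate}
Statement (c) uses \eqref{realtime}. Since \eqref{ode} is autonomous, (b) and (c) apply to shifted intervals too. By (a) and (b), $\Delta$ never reaches $1/\beta$ on a solution that begins near the cold start. By (c), such a solution has $\liminf\tau(t)/t\ge\frac12e^{0.4\beta}Xe^{-X}$.

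On the other hand, $\int|h|=\int h=1/(2\beta)$. By Lemma~\ref{lem:eq}, for large $n$ the equilibrium is locally exponentially stable and $\bar q^*e^{-\bar q^*}\le2Xe^{-X}$. It remains to take $\beta$ with $e^{0.4\beta}\ge4\Lambda$, and then $n$ large.
\end{IEEEproof}

\section{Concluding Remarks with Two Open Problems}\label{sec:concl}

Monotonicity of the schedule settles the number of equilibria of the mean field ODE, but it allows approximate copies of all flows satisfying \eqref{inw}. Even together with local stability, it gives no bound on the relative error of Bianchi's formula. A proof of global stability must therefore use more about the schedule, such as the bound $q_k\le1$ of \cite{CLJ} or a particular shape.

Two questions remain. First, our rates grow like $\ln K$. We do not know whether Theorem~\ref{th:univ} holds with all rates below an absolute constant. Second, we have taken $N\to\infty$ before $t\to\infty$. For each of our schedules, the $N$-node network follows the behavior described above on any fixed horizon, with probability tending to one as $N\to\infty$. We have not determined which invariant sets carry the limits of its stationary law. It would be interesting to know whether the schedule can be chosen so that this law concentrates on $\cK$.

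\appendix

\subsection{Proof of Lemma~\ref{lem:avg}}

Uniformly in $k$ and in the state, we have
\[
q_k/\bar q=1+o(1),\qquad \bar qe^{-\bar q}\asymp Xn^{-3/2},\qquad
\vartheta_k=k/n+o(1),\qquad \vartheta_{k+1}-\vartheta_k=\Omega/q_k=O(1/n).
\]
Write $\theta_k=\Omega t-\vartheta_k$. Since $\vartheta_n=1$, we have $\theta_n=\theta_0$ on $\T$. For $g\in C^2(\T)$, \eqref{ode} gives
\[
\frac d{dt}\int g\,d\rho_n=\sum_k\phi_k\big[\Omega g'(\theta_k)+q_k\big(g(\theta_{k+1})-g(\theta_k)\big)\big]
+e^{-\bar q}\sum_kq_k\phi_k\big[g(\Omega t)-g(\theta_{k+1})\big].
\]
The first sum is $O(X/n^2)$ by Taylor's formula. Dividing by $\bar qe^{-\bar q}$, we obtain, uniformly in time,
\begin{equation}\label{pre}
\frac d{d\tau}\int g\,d\rho_n=g(\Omega t)-\int g\,d\rho_n+o(1).
\end{equation}
So the $\rho_n$ are equicontinuous, and a subsequence converges locally uniformly to a continuous curve $\rho$.

Call an interval $j\le\Omega t<j+1$ a \emph{round}. Its length in the clock $\tau$ is $O(n^{-1/2})$. Fix $\tau$ and $\theta\in[0,1)$. In the round containing $\tau$, consider the instant at which $\Omega t=\theta$ modulo $1$. At that instant, $\sum_k\phi_k\delta_{k/n}$ converges weakly to the image of $\rho(\tau)$ under $\theta'\mapsto\theta-\theta'$. The function $h$ is continuous except at $0$. Hence, unless $\theta$ is one of the countably many atoms of $\rho(\tau)$,
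\[
X-\bar q=\sum_kh(k/n)\phi_k\to f(\theta),\qquad
\frac{\bar qe^{-\bar q}}{Xe^{-X}}\to e^{f(\theta)},\qquad\text{where }f=h*\rho(\tau).
\]
Within a round, $d\tau$ is proportional to $\bar qe^{-\bar q}d\theta$. By bounded convergence, the $d\tau$-average of $g(\Omega t)$ over the round containing $\tau$ tends to $\int g\,d\sigma$. The average of $Xe^{-X}dt/d\tau$ tends to $e^{-W}$.

Replacing these two bounded functions by their round averages changes their integrals over $[0,\tau]$ by $O(n^{-1/2})$. A second use of bounded convergence gives \eqref{realtime}, and turns the integral of \eqref{pre} into the integrated form of \eqref{logit}.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:eq}}

Since $ne^{-\bar q}\to0$, we have $1-\gamma^n=(1+o(1))ne^{-\bar q}\to0$. So the equilibrium has $\phi_k=(1+o(1))/n$ uniformly in $k$, and $\bar q^*=X-\int h+o(1)$.

Suppose that the linearization has an eigenvalue $s$ with $\re s\ge0$, and an eigenvector $\xi$ with $\sum_k\xi_k=0$. Put $y=\sum_kq_k\xi_k=-\sum_kh(k/n)\xi_k$. Then
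\[
(s+q_k)\xi_k=\gamma q_{k-1}\xi_{k-1}+e^{-\bar q}\,y\,b_k,\qquad
b_k=q_{k-1}\phi_{k-1}+(1-\bar q)1_{\{k=0\}} .
\]
Here $|s+q_k|\ge q_k$, and $\sum_k|b_k|\le2\bar q$ for large $n$. Iterating once around the cycle gives $(1-\gamma^n)q_k|\xi_k|\le2\bar qe^{-\bar q}|y|$. Thus $|\xi_k|\le(2+o(1))|y|/n$, and $|y|\le(2\int|h|+o(1))|y|$. If $\int|h|<1/2$ and $n$ is large, this forces $y=0$ and $\xi=0$, a contradiction.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cluster}}

In this proof $o(1)$ refers to $\beta\to\infty$ and is uniform in everything else. We have $f(\theta)=\beta\int_{(0,w)}\psi(s)\,\rho(\theta+ds)\ge0$. Put $\bar f=\sup f$, so that $0\le W\le\bar f\le\beta$. For $s,s'\ge0$ we have $\psi(s')-s/w\le\psi(s+s')\le\psi(s)\psi(s')$. Hence, for $0\le s\le\frac12$,
\begin{equation}\label{shift}
f(\theta)-\beta s/w\ \le\ f(\theta-s)\ \le\ \beta\rho\big((\theta-s,\theta]\big)+\psi(s)f(\theta).
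\end{equation}
For an arc $A$ let $W_A=\ln\int_Ae^f$. The left inequality gives
\begin{equation}\label{laplace}
W_A\ge f(\theta)-1-3\ln\beta\qquad\text{if }(\theta-\beta^{-3},\theta]\subset A .
\end{equation}
In particular $\bar f\le W+1+3\ln\beta$.

\emph{Step 1: $W$ is large.} Let $\psi(\theta,\theta')$ stand for $\psi(\operatorname{dist}(\theta,\theta'))$. Since $\sigma$ has no atoms, $\int h*\sigma\,d\sigma=\beta Q$, where $Q=\frac12\iint\psi\,d\sigma\,d\sigma\ge0.45(1-\Delta)$. Therefore
\begin{equation}\label{Wdot}
\dot W=\beta Q-\int f\,d\sigma\ \ge\ \beta Q-W-1-3\ln\beta .
\end{equation}
Integrating, $W(\tau_1)\ge e^{-\tau_1}W(0)+(1-e^{-\tau_1})(0.45-o(1))\beta$. We always have $W(0)\ge0$, and $W(0)=(1-o(1))\beta$ for a point mass. In both cases of the lemma, $W(\tau_1)\ge0.4\beta$.

\emph{Step 2: An inequality for arcs.} Fix $A=(a,b]$ of length in $(0,\frac12]$, and put $A'=(b,b+w)$. Let $\sigma_A$ be $\sigma$ conditioned on $A$. Put $\alpha=\sigma(A)$ and $\bar\psi=\iint\psi\,d\sigma_A\,d\sigma_A\le1$. Jensen's inequality gives $\int f\,d\sigma_A-W_A=\int\sigma_A\ln\sigma_A\ge0$. Hence
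\[
\dot W_A=\int(h*\sigma-f)\,d\sigma_A\le\beta\big[\tfrac12\alpha\bar\psi+\sigma(A')\big]-W_A .
\]
Separating $A\times A$ from its complement gives $2Q\ge\alpha^2\bar\psi+0.9(1-\alpha^2-\Delta)$. So
\[
Q-\tfrac12\alpha\bar\psi\ \ge\ \tfrac12(1-\alpha)(0.9-0.1\alpha)-\Delta\ \ge\ 0.4\,\sigma(A^c)-\Delta .
\]
Together with \eqref{logit} and \eqref{Wdot}, this shows that
\[
E_A=(W-W_A)/\beta-0.4\,\rho(A^c)+\rho(A')
\]
satisfies $\dot E_A\ge-E_A-o(1)$ on $[0,\tau_1)$.

Since $W\ge W_A$, we always have $E_A(0)\ge-0.4$. For a point mass, $E_A(0)\ge0$. This is clear if the point lies in $A\cup A'$. Otherwise $f=0$ on $A$, so $W_A\le0$ and $E_A(0)\ge0.6-o(1)$. In both cases of the lemma we conclude that, for every such arc,
\begin{equation}\label{EA}
E_A(\tau_1)\ge-0.4e^{-4}-o(1)\ge-0.008 .
\end{equation}

\emph{Step 3: Near-maximizers are close together.} Work at time $\tau_1$, and let $Z=\{f\ge\bar f-\sqrt\beta\}$. Suppose that $Z$ contains two points $\theta$ and $\theta-s$ with $w/10<s\le\frac12$. Put $a=\theta-\beta^{-3}$. By the pigeonhole principle there is $b\in[\theta,\theta+\frac14]$ with $\rho((b,b+w))\le4w$. For $A=(a,b]$, \eqref{laplace} gives $W-W_A=o(\beta)$. Then \eqref{EA} gives $\rho(A^c)\le0.02+o(1)$.

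The arc $(\theta-s,a]$ lies in $A^c$. So the right inequality of \eqref{shift}, applied at the point $a$, yields
\[
\bar f-\sqrt\beta\le f(\theta-s)\le(0.02+o(1))\beta+(0.9+o(1))\bar f .
\]
Thus $\bar f\le(0.2+o(1))\beta$, which contradicts Step 1. Hence $Z$ has diameter at most $w/10$, and
\[
\Delta\le2\sigma(Z^c)\le2e^{\bar f-\sqrt\beta-W}\le2e\beta^3e^{-\sqrt\beta}\le1/(2\beta).
\]
This completes the proof.\hfill$\blacksquare$

\end{document}
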